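# The price of prioritizing the capital in metropolitan vaccination campaigns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of an SIR model with daily commuting led Moschen and Aronna to recommend prioritizing vaccination in the capital of a metropolitan area. This study determines how much vaccine that recommendation can cost. We take their model without births, an outbreak that starts in the capital, and one instantaneous campaign. The *price of priority* is the factor by which the stock must grow for an allocation that gives the capital the highest coverage to match the best allocation. We compute its worst case in terms of the capital's local reproduction number $a$ and an upper bound $\xi$ on those of all cities. For the complete outbreak, it equals $((1-a)/(1-\xi))^2$ if $\xi<1$, and $\max\{2,(1-1/\xi)/(1-1/a)\}$ if $a>1$. It equals $1$ at $a=\xi=1$ and is infinite in the remaining cases. For a finite horizon and $\xi>1$, it grows linearly or exponentially with the horizon, at rates that we determine exactly. We also show that, in the original optimal control problem without births, no fixed multiple of the supply compensates for priority, even with two cities.

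## 1 Introduction

A metropolitan area mixes its population unevenly. Residents of the surrounding cities gather in the capital every working day, so an infection there can reach the whole region. When vaccines are scarce, it is natural to favor the capital. This rule needs little data and is easy to explain, which makes it useful to know how much it can lose.

Moschen and Aronna (2024) [1] studied vaccination in an SIR model with commuting. They bounded the basic reproduction number and solved an optimal control problem numerically. In their experiments the capital receives the highest constant vaccination rate, and time-variable campaigns begin there. Moschen and Aronna (2025) [2] later proved that, apart from short delivery windows, optimal controls are bang-bang with at most one switch per week. That theorem does not say which city should receive the doses.

It is known that the best allocation need not follow the obvious ranking. Keeling and Shattock (2012) [3] showed that a prophylactic stock may be best concentrated in a few populations, chosen according to the size of the stock. Duijzer et al. (2018) [4] explained this through the convex-concave shape of the herd effect. Delmas, Dronnier and Zitt (2021) [5] gave counterintuitive optima for the effective reproduction number, and Penn and Donnelly (2023) [6] found the leading-order optimum for a small supply. The advantage of using doses early was established by Penn and Donnelly (2023) [7] and, with age structure, by Almeida, Ducasse and Paparelli (2026) [8]. These works describe optima or exhibit failures of simple rules. To our knowledge, no earlier result bounds the loss from favoring the capital of a commuting network.

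In this work, we find the exact worst-case loss for an instantaneous campaign against an outbreak that starts in the capital. We measure it in additional supply, an idea borrowed from resource augmentation in scheduling [9]. The proofs use the integrated SIR equation of Kermack and McKendrick (1927) [10]. The constant $2$ comes from their observation that an outbreak near the threshold infects twice the excess of susceptible individuals.

### 1.1 Contributions

For the model of [1] without births and natural deaths, we obtain:

- The exact worst-case price of priority for an instantaneous campaign and a complete outbreak (Theorem 3.1).
- Its limit or exact growth rate when infections are counted up to a finite horizon (Theorem 3.2).
- Two-city instances of the constrained optimal control problem in which priority remains worse than the optimum after the supply is multiplied by any prescribed factor (Theorem 3.3).

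## 2 Methods

### 2.1 Epidemiological modeling

Consider $K\ge2$ cities with populations $n_i>0$ and infection rates $\beta_i>0$. We use the metropolitan structure of [1, Assumption 2.1].

**Assumption 2.1 (Metropolitan area).** City 1, the capital, satisfies $n_1\ge n_i$ and $\beta_1\ge\beta_i$ for all $i$. The other cities are called suburbs. A proportion $p_i\in(0,1)$ of suburb $i$ works in the capital, and the rest work at home. Residents of the capital work there, so $p_1=1$.

The nighttime proportion $\alpha\in(0,1)$ is constant, as in the theorems and simulations of [1]. With recovery rate $\gamma$ and no demography, the model is

$$
\dot S_i=-\lambda_iS_i,\qquad \dot I_i=\lambda_iS_i-\gamma I_i,\qquad \lambda_i=a_iI_i+bp_i\sum_{l=1}^K\omega_lI_l, \tag{1}
$$

where

$$
a_i=\beta_i\big(1-(1-\alpha)p_i\big),\qquad b=(1-\alpha)\beta_1,\qquad \omega_i=\frac{n_ip_i}{\sum_l n_lp_l}.
$$

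**Assumption 2.2 (Initial state).** Before vaccination, all cities have the same susceptible proportion $s_0$, and only the capital has infectious individuals.

We measure time in units of $1/\gamma$ and proportions in units of $s_0$. Thus $\gamma=s_0=1$, and $\beta_i$ stands for $s_0\beta_i/\gamma$. The initial infections are $I_i(0)=\varepsilon_i$, with $\varepsilon_1=\varepsilon>0$ and $\varepsilon_i=0$ for $i\ge2$.

### 2.2 The local reproduction numbers

We call $a_i$ the *local reproduction number* of city $i$. It counts the infections that a resident causes outside the capital's daytime population. In particular, $a_1=\alpha\beta_1$. The number $\max_i a_i$ is exactly the lower bound for $\mathcal R_0$ in [1, Theorem 2.2].

An area can be specified through $a_i$, $b$ and $p_i$, since $\beta_1=a_1+b$ and $\alpha=a_1/\beta_1$. The requirement $\beta_i\le\beta_1$ then reads

$$
a_i\le a_1+b(1-p_i). \tag{2}
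$$

### 2.3 Vaccination and the price of priority

An *allocation* $v\in[0,1]^K$ vaccinates a proportion $v_i$ of city $i$ at time zero, so that $S_i(0)=1-v_i$. Its number of doses and its health cost are

$$
|v|=\sum_i n_iv_i,\qquad J_T(v)=\sum_i n_i\int_0^T I_i(t)\,dt,\qquad T\in(0,\infty].
$$

Up to a constant factor, $J_T$ is the hospitalization cost of [1]. The value $J_\infty$ is the total number of infections.

We call $w$ a *priority allocation* if $w_1\ge w_i$ for every $i$. This is a mild requirement, since the planner may still optimize among all such allocations.

The *price* of an area is the infimum of the numbers $\sigma\ge1$ with the following property: for every allocation $v$, some priority allocation $w$ satisfies

$$
|w|\le\sigma|v|\qquad\text{and}\qquad J_T(w)\le J_T(v).
$$

For $0<a\le\xi$, let $\Pi_T(a,\xi)$ be the supremum of the price over all areas with $a_1=a$ and $\max_i a_i\le\xi$. The supremum ranges over $K$, $\alpha$, the populations, the infection rates, the commuting proportions and $\varepsilon$, subject to Assumptions 2.1 and 2.2.

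## 3 Results

All proofs are in Appendix B. They rely on estimates for a single city, given in Appendix A.

### 3.1 The complete outbreak

**Theorem 3.1.** *For $0<a\le\xi$,*

$$
\Pi_\infty(a,\xi)=
\begin{cases}
1, & a=\xi\le1,\\[3pt]
\left(\dfrac{1-a}{1-\xi}\right)^2, & a<\xi<1,\\[9pt]
\infty, & a\le1\le\xi\ \text{ and }\ a<\xi,\\[3pt]
\max\left\{2,\ \dfrac{1-1/\xi}{1-1/a}\right\}, & a>1.
\end{cases}
$$

The diagonal $a=\xi$ describes areas whose capital has the largest local reproduction number. There the worst-case price jumps from $1$ to $2$ as $a$ passes $1$. Up to that threshold, every stock has an optimal allocation that prioritizes the capital, however large $\mathcal R_0$ is. Above it, twice the stock always suffices, and no smaller factor does.

**Remark 3.1.** The largest infection rate does not ensure the largest local reproduction number. Commuters from towns with little transmission dilute the capital's daytime contacts. A small suburb can then sustain an outbreak that the capital cannot, which makes the price unbounded when $a\le1<\xi$.

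### 3.2 Finite horizons

The cost in [1] stops at a finite time, and this changes the answer when $\xi>1$. For $\rho>1$, define the increasing function

$$
\kappa(\rho)=1-\frac{\log\rho}{\rho-1}.
$$

**Theorem 3.2.** *Let $0<a\le\xi$. The limits below are taken as $T\to\infty$.*

1. *If $\xi<1$ or $a=\xi=1$, then $\Pi_T(a,\xi)\le\Pi_\infty(a,\xi)$ for every $T$, and $\Pi_T(a,\xi)\to\Pi_\infty(a,\xi)$.*
2. *If $a>1$, then $\Pi_T(a,a)\le1+aT$ for every $T$, and $\Pi_T(a,a)/T\to\kappa(a)$.*
3. *If $\xi\ge1$, then $T^{-1}\log\Pi_T(a,\xi)\to\xi-\max\{a,1\}$.*

The linear growth has a simple cause. Under a fixed outside exposure, a dose prevents at most two infections in its own city over the complete outbreak. It can, however, postpone a number of infections of order $T$ until after the horizon.

### 3.3 Time-variable vaccination strategies

We now return to the optimal control problem of [1], in its original units and with zero birth and death rates. A control $u_i\ge0$ adds the term $-u_iS_i$ to $\dot S_i$, and doses are counted by $\dot V_i=u_iS_i$, $V_i(0)=0$. The cost is

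$$
c_v\sum_i n_iV_i(T)+c_hr_h\sum_i n_i\int_0^TI_i\,dt.
$$

The constraints are $u_iS_i\le v_i^{\max}$ and $\sum_i n_iV_i(t)\le D(t)$. Each weekly shipment enters the cumulative supply $D$ at a constant rate during the first day of its week.

**Theorem 3.3.** *Let $K=2$, $S_1(0)=S_2(0)=s_0\in(0,1)$, $I_1(0)=1-s_0$ and $I_2(0)=0$. Fix $\alpha\in(0,1)$, rates $\beta_1\ge\beta_2>\gamma/s_0$, positive capacities, $c_hr_h>0$ and $\sigma\ge1$.*

*There exist $p_2\in(0,1)$, populations $n_2<n_1$, a horizon of whole weeks, a single first-week shipment of $D_0>0$ doses, and $c_v>0$ with the following property. An admissible strategy that vaccinates only the suburb costs strictly less than every strategy that has $V_1(T)\ge V_2(T)$ and uses at most $\sigma D_0$ doses. This holds even if the latter strategies may ignore the capacities and the delivery times.*

The theorem applies however large $\beta_1/\beta_2$ is. It covers the rates $\beta=(0.25,0.18)$ and $\gamma=1/7$ used in [1] whenever $s_0\ge0.8$. The construction takes a small suburb, weak commuting, a small shipment and a long horizon.

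### 3.4 Evaluating the bounds in earlier scenarios

Table 1 applies Theorem 3.1 to four sets of infection rates from [1].

| $\beta$ | $a$ | $\xi$ | Price at most |
|---|---|---|---|
| $(0.2,0.1,0.1,0.1,0.1)$ | 0.896 | 0.896 | 1 |
| $(0.25,0.18)$ | 1.120 | 1.169 | 2 |
| $(0.25,0.25)$ | 1.120 | 1.624 | 3.59 |
| $(0.4,0.3,0.15,0.15,0.1)$ | 1.792 | 1.949 | 2 |

**Table 1. Guarantees for the complete outbreak.** Here $\gamma=1/7$, $\alpha=0.64$, $p_i=0.2$ for the suburbs, and $s_0\approx1$.

The following numerical illustration is not used in the proofs. Take the last row with the populations $10^5(50,10,10,1,1)$ of [1] and a vanishing seed. The attack rates without vaccination are approximately $(0.923,0.837,0.475,0.475,0.324)$. Differentiating the final-size equations, the first dose prevents approximately $(1.24,1.27,1.00,1.00,0.60)$ infections, depending on the city that receives it. A small stock is therefore slightly better placed in the second city than in the capital.

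## 4 Discussion

For an instantaneous campaign, the recommendation of [1] is exactly right when the capital has the largest local reproduction number and that number is at most one. For every other pair $(a,\xi)$, some area makes priority wasteful, and Theorem 3.1 gives the worst waste. The governing quantity is the one that [1] introduced to bound $\mathcal R_0$.

The choice of horizon also matters. When $a=\xi>1$, priority costs at most a factor $2$ over the complete outbreak, but it can cost about $\kappa(a)T$ at horizon $T$. A comparison of cities based on a truncated cost can thus reflect postponed infections rather than prevented ones.

Our upper bounds require Assumption 2.2 and an instantaneous campaign, and we claim none for doses delivered throughout an outbreak. The extremal areas have very unequal populations or commuting proportions, and some have small $\alpha$. They do not contradict the simulations of [1]. The exact price for a fixed $\alpha$, with commuting bounded away from zero, remains open.

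## References

[1] L. M. Moschen and M. S. Aronna. Optimal vaccination strategies on networks and in metropolitan areas. arXiv:2402.00207, 2024.

[2] L. M. Moschen and M. S. Aronna. Bang-bang optimal control of vaccination in metapopulation epidemics with linear cost structures. *IEEE Control Systems Letters*, 2025. arXiv:2503.15154.

[3] M. J. Keeling and A. Shattock. Optimal but unequitable prophylactic distribution of vaccine. *Epidemics* 4, 2012.

[4] L. E. Duijzer, W. L. van Jaarsveld, J. Wallinga and R. Dekker. Dose-optimal vaccine allocation over multiple populations. *Production and Operations Management* 27, 2018.

[5] J.-F. Delmas, D. Dronnier and P.-A. Zitt. Optimal vaccination: various (counter) intuitive examples. arXiv:2112.08756, 2021.

[6] M. J. Penn and C. A. Donnelly. Asymptotic analysis of optimal vaccination policies. *Bulletin of Mathematical Biology* 85, 2023.

[7] M. J. Penn and C. A. Donnelly. Optimality of maximal-effort vaccination. *Bulletin of Mathematical Biology* 85, 2023.

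[8] L. Almeida, R. Ducasse and E. Paparelli. Optimizing vaccine allocation in an age-structured SIR model. arXiv:2605.18256, 2026.

[9] B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. *Journal of the ACM* 47, 2000.

[10] W. O. Kermack and A. G. McKendrick. A contribution to the mathematical theory of epidemics. *Proceedings of the Royal Society A* 115, 1927.

[11] H. L. Smith and P. Waltman. *The Theory of the Chemostat*. Cambridge University Press, 1995.

## Appendix A. The response of a single city

We use Kamke's comparison principle [11, Appendix B]. Suppose that $F$ is $C^1$ and $\partial F_i/\partial x_l\ge0$ for $i\ne l$. If $\dot x=F(t,x)$, $\dot{\tilde x}\ge F(t,\tilde x)$ and $\tilde x(0)\ge x(0)$, then $\tilde x(t)\ge x(t)$ for $t\ge0$. We call $\tilde x$ a supersolution.

Put $s_i=1-v_i$, $x_i(t)=\int_0^tI_i$, $Y=\sum_l\omega_lx_l$ and $\Lambda_i=a_ix_i+bp_iY$. Integrating (1) gives $S_i=s_ie^{-\Lambda_i}$ and

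$$
\dot x_i=\varepsilon_i+s_i(1-e^{-\Lambda_i})-x_i,\qquad x_i(0)=0. \tag{3}
$$

The comparison principle applies to (3), and $J_T=\sum_i n_ix_i(T)$.

An *exposure* is a bounded, nondecreasing $C^1$ function $H$ with $H(0)=0$. For $\rho\ge0$, define $r(t;\rho,H)$ by

$$
\dot r=z-r,\qquad z=1-e^{-\rho r-H},\qquad r(0)=0.
$$

The solution of (3) can then be written as

$$
x_i=\varepsilon_i(1-e^{-t})+s_i\,r(t;a_is_i,H_i),\qquad H_i=bp_iY+a_i\varepsilon_i(1-e^{-t}). \tag{4}
$$

Note that $H_i\le H_1$. At fixed exposure, the value of a dose is $\partial_s[s\,r(t;a_is,H)]=y(t;a_is,H)$, where $y=r+\rho\,\partial_\rho r$.

Write $j=\dot r$ and $k=\rho(1-z)-1$. Differentiation gives

$$
\dot z=(1-z)(\rho j+\dot H),\qquad \frac{dj}{dt}=kj+(1-z)\dot H, \tag{5}
$$

$$
\dot y=z+ky=1-y+(1-z)(\rho y-1), \tag{6}
$$

with $j(0)=y(0)=0$. Hence $j,y\ge0$. In time, $r$ and $z$ are nondecreasing and $k$ is nonincreasing.

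If $h=H(\infty)>0$, then $r$ and $z$ converge to the root in $(0,1)$ of $z=1-e^{-\rho z-h}$. By concavity this root is unique, and it increases with $\rho$ and $h$. Implicit differentiation gives the final value of a dose,

$$
m(\rho,h):=\partial_\rho(\rho z)=\frac{z}{1-\rho(1-z)}.
$$

We also use the increasing function $\ell(z)=-\log(1-z)/z$, with $\ell(0)=1$. It satisfies

$$
(1-z)\ell(z)=1-\sum_{q\ge1}\frac{z^q}{q(q+1)}\le1-\frac z2. \tag{7}
$$

**Lemma A.1.** *Let $h>0$. At the final state, $\rho(1-z)<1$ and $0<m\le2$. For $\rho\ge1$, we have $m\ge1$. For $\rho\le1$, we have $m\le1$, and $m$ is nondecreasing in $\rho$ and $h$.*

*Proof.* The final-size equation gives $\rho\le\ell(z)$, so $1-\rho(1-z)\ge z/2$ by (7). The other claims follow from $1/m=1+(1-\rho)(1-z)/z$. ∎

In particular $k(\infty)<0$, so (6) gives $y(t)\to m$. We set $y(\infty;\rho,H)=m(\rho,h)$.

In the next two lemmas, tildes denote the solutions for parameters $\tilde\rho\le\rho$ and $\tilde H\le H$.

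**Lemma A.2.**

*(a) We have $\tilde r\le r$ and $\tilde z\le z$. Moreover, $\tilde y\le y$ on any interval $[0,t]$ on which $\rho y\le1$. If $\rho\le1$, this condition holds at all times.*

*(b) We have $0\le\partial_\rho r\le r\min\{t,1/(1-\rho)_+\}$, with $1/0=\infty$. Hence $r\le y\le(1+\rho t)r$.*

*(c) The function $(1-\rho)^2y$ is nonincreasing in $\rho\in[0,1)$.*

*Proof.* (a) The first two inequalities follow by comparison. The right side of (6) is nondecreasing in $\rho$, and also in $z$ when $\rho y\le1$. So $y$ is a supersolution of the equation for $\tilde y$ on the stated interval. If $\rho\le1$, the constant $1$ is a supersolution of (6), so $y\le1$.

(b) Differentiating the equation for $r$ gives

$$
\partial_\rho r(t)=\int_0^t(1-z(\tau))\,r(\tau)\,e^{\int_\tau^tk}\,d\tau.
$$

Since $z\ge(1-z)\rho r$, we have $\dot r\ge kr$. The integrand is therefore at most $r(t)$. It is also at most $r(t)e^{-(1-\rho)(t-\tau)}$, because $k\le\rho-1$.

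(c) By (a), $\ddot y=\dot z(1-\rho y)+k\dot y\ge k\dot y$. As $\dot y(0)=0$, the function $y$ is nondecreasing in time. Using $\partial_\rho z=(1-z)y$ in (6), we obtain

$$
\partial_\rho y(t)=\int_0^t(1-z)\,y\,(2-\rho y)\,e^{\int_\tau^tk}\,d\tau\le\frac{2y(t)}{1-\rho}.\qquad∎
$$

**Lemma A.3.** *Fix $a>1$. As $T\to\infty$,*

$$
\tilde y(t)\le(\kappa(a)+o(1))\,T\,y(t),
$$

*uniformly over $t\le T$, $\tilde\rho\le\rho\le a$ and $\tilde H\le H$.*

*Proof.* We first prove the absolute bound

$$
y(t)\le(\kappa(a)+o(1))T, \tag{8}
$$

uniformly over $t\le T$, $\rho\le a$ and all exposures. Write $y(t)=\int_0^tz(\tau)E(\tau,t)\,d\tau$, where $E(\tau,t)=\exp\int_\tau^tk$. From $\rho r\le z\ell(z)$ and $j=z-r$, we get

$$
\rho j\ge z(\rho-\ell(z)). \tag{9}
$$

Fix $\eta>0$. If $z(\tau)>\eta$, then (7) and (9) give $k\le-\eta/2+aj/\eta$ after time $\tau$. Since $\int j\le1$, such times contribute at most $(2/\eta)e^{a/\eta}$ to $y(t)$.

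Now suppose that $0<z(\tau)\le\eta$. If $k(\tau)\le0$, then $z(\tau)E\le\eta$. Otherwise $\rho>1$ and $z(\tau)<1-1/\rho$, so $j(\tau)>0$ by (9). By (5), $j(t)\ge j(\tau)E(\tau,t)$. Therefore, while $k>0$,

$$
\partial_tE=kE\le\frac{kj}{j(\tau)}\le\frac{\dot z}{j(\tau)}\left(1-\frac1{\rho(1-z)}\right).
$$

Once $k\le0$, the function $E$ no longer increases. Integrating over $0\le z\le1-1/\rho$ and applying (9) gives

$$
z(\tau)E(\tau,t)\le\eta+\frac{\rho-1-\log\rho}{\rho-\ell(z(\tau))}.
$$

The fraction is at most its value at $z=1-1/\rho$, which is $1-1/\rho$. It thus extends continuously to the compact set $\{1\le\rho\le a,\ 0\le z\le1-1/\rho\}$. At $z=0$ it equals $\kappa(\rho)\le\kappa(a)$. Taking $\eta$ small and then $T$ large proves (8).

By Lemma A.2(a), it remains to consider $\rho>1$ and times after the first $t_1$ with $\rho y(t_1)=1$. By (6), $\rho y\ge1$ and $\dot y\ge1-y$ from then on. Also $\tilde y(t_1)\le1$ and $\dot{\tilde y}\le a(1+\tilde y)$. Hence

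$$
y(t)\ge\max\{1/a,\ 1-e^{-(t-t_1)}\},\qquad \tilde y(t)\le2e^{a(t-t_1)}.
$$

Fix $A>0$. If $t-t_1\le A$, then $\tilde y/y\le2ae^{aA}$. Otherwise, (8) applied to $\tilde y$ gives $\tilde y/y\le(\kappa(a)+o(1))T/(1-e^{-A})$. Let $T\to\infty$ and then $A\to\infty$. ∎

## Appendix B. Proofs

### B.1 Moving doses to the capital

Fix an allocation $v$, with exposures $H_i$ given by (4). For $c\in[v_1,1]$, define the priority allocation $w^c$ by $w^c_1=c$ and $w^c_i=\min\{v_i,c\}$ for $i\ge2$. It removes

$$
B(c)=\sum_{i\ge2}n_i(v_i-c)_+
$$

doses from the suburbs. With the exposures held fixed, the capital's gain and the suburbs' loss are

$$
G_t(c)=n_1\int_{v_1}^c y(t;a_1(1-\theta),H_1)\,d\theta,\qquad
L_t(c)=\sum_{i\ge2}n_i\int_{w_i^c}^{v_i}y(t;a_i(1-\theta),H_i)\,d\theta.
$$

**Lemma B.1.** *If $L_t(c)\le G_t(c)$ for all $t\le T$, then $J_T(w^c)\le J_T(v)$. For $T=\infty$, the inequality at $t=\infty$ suffices.*

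*Proof.* Define $\tilde x$ by (4), with $s_i=1-w_i^c$ but with the original exposures. Since $p_1=1\ge p_i$ and each suburb's loss is nonnegative,

$$
\sum_i n_ip_i(\tilde x_i-x_i)\le\sum_i n_i(\tilde x_i-x_i)=L_t(c)-G_t(c)\le0.
$$

Thus $\sum_l\omega_l\tilde x_l\le Y$, so $\tilde x$ is a supersolution of (3) for $w^c$. It follows that $J_T(w^c)\le\sum_i n_i\tilde x_i(T)\le J_T(v)$. If the inequality holds at $t=\infty$, the same calculation shows that $\tilde x(\infty)$ is a nonnegative constant supersolution, with the same conclusion. ∎

**Lemma B.2.** *Let $\sigma\ge1$. Suppose that $y(t;\tilde\rho,\tilde H)\le\sigma y(t;\rho,H)$ whenever $t\le T$, $\tilde H\le H$ and, for some $s\in[0,1]$, we have $\tilde\rho\le\xi s$ and $as\le\rho\le a$. Then $\Pi_T(a,\xi)\le\sigma$.*

*Proof.* By continuity, some $c\in[v_1,1]$ satisfies $n_1(c-v_1)=\sigma B(c)$. Taking $s=1-c$, every integrand in $L_t(c)$ is at most $\sigma$ times the smallest integrand in $G_t(c)$. Hence $L_t(c)\le G_t(c)$, and Lemma B.1 applies. Finally, $|w^c|=|v|+(\sigma-1)B(c)\le\sigma|v|$. ∎

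### B.2 Upper bounds in Theorem 3.1

If $a=\xi\le1$, Lemma A.2(a) gives the hypothesis of Lemma B.2 with $\sigma=1$. If $\xi<1$, parts (a) and (c) give

$$
y(t;\tilde\rho,\tilde H)\le y(t;\xi s,H)\le\left(\frac{1-as}{1-\xi s}\right)^2y(t;as,H)\le\left(\frac{1-a}{1-\xi}\right)^2y(t;\rho,H).
$$

Both upper bounds therefore hold for every $T\le\infty$.

Now let $a>1$ and $T=\infty$, and write $G=G_\infty$, $L=L_\infty$. Set

$$
c_a=1-1/a,\qquad c_\xi=1-1/\xi,\qquad Q=c_\xi/c_a,\qquad \sigma=\max\{2,Q\}.
$$

We need $c\in[v_1,1]$ with $L(c)\le G(c)$ and $|w^c|\le\sigma|v|$. The second inequality follows if

$$
n_1c\le\sigma\,(n_1v_1+B(c)). \tag{10}
$$

Let $\varphi(d)=1-a(1-d)/\xi$. This affine map sends $c_a$ to $c_\xi$ and fixes $1$, so $d\le\varphi(d)\le Qd$ on $[c_a,1]$. Put $d_0=\max\{v_1,c_a\}$.

*Case 1: $L(\varphi(d_0))\ge G(d_0)$.* Since $L(1)=0$, some $d\in[d_0,1]$ satisfies $L(\varphi(d))=G(d)$. Take $c=\varphi(d)$, so that $L(c)\le G(c)$.

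Here $\xi(1-c)=a(1-d)\le1$. By Lemma A.1, the positive number $m(a(1-d),H_1(\infty))$ is at least every integrand in $L(c)$ and at most every integrand in $G(d)$. Hence $n_1(d-v_1)\le B(c)$. Since $c\le Qd$, this gives (10).

If Case 1 fails, then $G(d_0)>0$. This forces $v_1<c_a$ and $L(c_\xi)<G(c_a)$, which we assume from now on.

*Case 2: $L(c_a)\le G(c_a)$.* Choose $c\in[v_1,c_a]$ with $L(c)=G(c)$. Lemma A.1 gives $n_1(c-v_1)\le G(c)=L(c)\le2B(c)$, and (10) follows.

*Case 3: $L(c_a)>G(c_a)$.* Choose $c\in(c_a,c_\xi)$ with $L(c)=G(c_a)\le G(c)$, and put $\zeta=c/c_\xi$. Since $G(c_a)\ge n_1(c_a-v_1)$,

$$
n_1c=Q\zeta\,n_1c_a\le Q\zeta\,(n_1v_1+L(c)).
$$

By Lemma A.1, $L(c)\le\sum_{v_i>c}n_i\psi(v_i)$. Here $\psi$ is continuous, vanishes at $c$, and has slope $2$ on $[c,c_\xi]$ and slope $1$ on $[c_\xi,1]$. To obtain $|w^c|\le\sigma|v|$, it thus suffices to show that

$$
Q\zeta\,\psi(\theta)+c\le\sigma\theta\qquad\text{for }\theta\in[c,1].
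$$

This holds at $\theta=c$. It holds at $\theta=c_\xi$ because $2Q\zeta(1-\zeta)+\zeta\le Q/2+1\le\sigma$. The left side is affine between these points and has slope $Q\zeta\le\sigma$ afterwards. ∎

### B.3 Lower bounds in Theorem 3.1

We use two tools. For an allocation with $a_is_i<1$ for all $i$, define

$$
\Gamma(v)=b\sum_i\frac{\omega_ip_is_i}{1-a_is_i}.
$$

**Lemma B.3.** *Fix an area and let $\varepsilon\to0$. If $\Gamma(v)<1$, then $J_\infty(v)=O(\varepsilon)$. If $\max_i a_i\le\xi<1$, there is $C>0$ such that $J_\infty(w)\ge C\sqrt\varepsilon$ for every $w$ with $\Gamma(w)\ge1$.*

*Proof.* Insert $\Lambda-\Lambda^2/2\le1-e^{-\Lambda}\le\Lambda$ into the stationary form of (3):

$$
\varepsilon_i+s_ibp_iY-\Lambda_i^2/2\le(1-a_is_i)x_i\le\varepsilon_i+s_ibp_iY.
$$

Divide by $1-a_is_i$ and average with weights $\omega_i$. The upper inequality gives $(1-\Gamma)Y\le\omega_1\varepsilon/(1-a_1s_1)$, which proves the first claim. When $\Gamma\ge1$, the lower inequality gives $\max_i\Lambda_i^2\ge2(1-\xi)\omega_1\varepsilon$. Finally, $\Lambda_i\le(\xi+b)J_\infty/\min_l n_l$. ∎

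**Lemma B.4.** *Let $K=2$, $n_1=1$ and $n_2=\nu$. Fix $T\le\infty$ and all parameters other than $\nu$. Let $X$ be the function $x_1$ for $\nu=0$ and no vaccination, and put*

$$
y_1=y\big(T;\beta_1,\beta_1\varepsilon(1-e^{-t})\big),\qquad y_2=y(T;a_2,bp_2X).
$$

*Let $0<\sigma<y_2/y_1$. For small $\nu$ and then small $\theta>0$, the allocation $v=(0,\theta)$ satisfies $J_T(v)<J_T(w)$ for every priority allocation $w$ with $|w|\le\sigma|v|$.*

*Proof.* The vector $x(T)$ is $C^1$ in $(\nu,v)$ near zero. For $T=\infty$, this follows from the implicit function theorem. Indeed, at zero the stationary system is triangular and has a unique nonnegative solution, to which the bounded final states converge. Its Jacobian there is invertible by Lemma A.1.

Let $M_i=-\partial J_T/\partial v_i$ at $v=0$. By comparison, every $x_l$ is nonincreasing in every $v_i$. Thus $M_i\ge0$, and as $\nu\to0$,

$$
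M_1\to y_1,\qquad M_2\to0,\qquad \liminf M_2/\nu\ge y_2.
$$

Choose $\nu$ with $M_2/\nu>\sigma(M_1+M_2)$. The allocation $v$ lowers the cost by $(M_2/\nu)|v|+o(\theta)$. A priority allocation has $w_2\le w_1\le|w|$, so it lowers the cost by at most $\sigma(M_1+M_2)|v|+o(\theta)$. ∎

Throughout the constructions, $n_1=1$ and $a_0=\min\{a,1/2\}$.

*The factor 2 for $a>1$.* Apply Lemma B.4 with $T=\infty$ and $a_2\in(1,a]$, which satisfies (2). As $p_2\to0$,

$$
y_2\to\frac{z}{1-(1-z)\ell(z)},\qquad\text{where }\ell(z)=a_2.
$$

By (7), this tends to $2$ as $a_2\downarrow1$. The capital's final state satisfies $1-z\le e^{-\beta_1\varepsilon}$, so $y_1=m(\beta_1,\beta_1\varepsilon)\to1$ as $b\to\infty$. Hence $\Pi_\infty(a,\xi)\ge2$.

*The case $\xi>\max\{a,1\}$.* Fix $b>\xi-a$. Consider the area $\mathcal A(\nu,p,N)$ made of the capital, a suburb with $n_2=\nu\le1$ and $a_2=\xi$, and $N$ towns of size $1$ with local reproduction number $a_0$. All cities other than the capital have commuting proportion $p$, small enough for (2). Note that $\omega_1\le1/(Np)$.

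Put $c_a=(1-1/a)_+$ and $c_\xi=1-1/\xi$, and take $\nu=\delta$ small. Let $v_1=c_a+\delta$, $v_2=1$, and leave the towns unvaccinated. Then

$$
|v|=c_a+2\delta,\qquad \Gamma(v)\le\frac{b}{Np\,(1-a(1-v_1))}+2bp.
$$

For $p$ small and $N$ large, $\Gamma(v)<1$, so $J_\infty(v)=O(\varepsilon)$.

A priority allocation with $|w|\le c_\xi-\delta$ has $w_2\le c_\xi-\delta$. The first inequality of Lemma A.1 then gives $x_2(\infty)>1-w_2-1/\xi\ge\delta$, so $J_\infty(w)>\delta^2$. Taking $\varepsilon$ small, we obtain

$$
\Pi_\infty(a,\xi)\ge\frac{c_\xi-\delta}{c_a+2\delta}.
$$

As $\delta\to0$, this tends to $c_\xi/c_a$ if $a>1$, and to infinity if $a\le1$.

*The case $a<\xi<1$.* Let $\delta\le1/4$ and $b=1/\delta$. Take a suburb with $n_2=\delta$, $a_2=\xi$ and $p_2=1-\delta$. Add towns of size at most $1$, with local reproduction number $a_0$ and commuting proportion $\delta/4$. Condition (2) holds.

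Let $v^\circ$ vaccinate only city 2, with coverage $\delta$. Without the towns, $\Gamma(v^\circ)\ge b(1-\delta)^2>1$. As their total population grows, $\Gamma(v^\circ)$ tends to a limit at most $1/2$. Choose that population so that $\Gamma(v^\circ)=1$. Then $v=(1+\delta)v^\circ$ has $\Gamma(v)<1$ and $|v|=\delta^2(1+\delta)$.

For any $w$, the difference $\Gamma(0)-\Gamma(w)$ is a fixed positive multiple of

$$
\Delta(w)=\sum_i\frac{n_ip_i^2w_i}{(1-a_i)(1-a_i+a_iw_i)}.
$$

A priority allocation has $w_2\le|w|$, so

$$
\Delta(w)\le|w|\left(\frac1{(1-a)^2}+\frac{\delta}{(1-\xi)^2}\right),\qquad\text{while}\qquad
\Delta(v^\circ)=\frac{\delta^2(1-\delta)^2}{(1-\xi)(1-\xi+\xi\delta)}.
$$

Fix $\sigma<((1-a)/(1-\xi))^2$. For small $\delta$, every priority allocation with $|w|\le\sigma|v|$ has $\Delta(w)\le\Delta(v^\circ)$, and hence $\Gamma(w)\ge1$. By Lemma B.3, all of them are worse than $v$ when $\varepsilon$ is small.

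Finally, $\Pi_\infty$ is nondecreasing in $\xi$, so $\Pi_\infty(a,1)=\infty$ for $a<1$. This completes the proof of Theorem 3.1. ∎

### B.4 Proof of Theorem 3.2

*Part 1.* The upper bound was proved in B.2. Given $1\le\sigma<\Pi_\infty$, choose an area and $v$ such that $J_\infty(w)>J_\infty(v)$ on the compact set of priority allocations with $|w|\le\sigma|v|$. The open sets $\{w:J_T(w)>J_\infty(v)\}$ increase with $T$ and cover this set. Since $J_\infty(v)\ge J_T(v)$, we get $\Pi_T\ge\sigma$ for all large $T$.

*Upper bounds in parts 2 and 3.* The function $g(\rho)=\min\{T,1/(1-\rho)_+\}$ is nondecreasing, so $\int_{as}^{\xi s}g\le\int_a^\xi g$. In the setting of Lemma B.2, parts (a) and (b) of Lemma A.2 give

$$
y(t;\tilde\rho,\tilde H)\le(1+\xi T)\,r(t;\xi s,H)\le(1+\xi T)\,e^{\int_a^\xi g}\,r(t;as,H),
$$

and $r(t;as,H)\le y(t;\rho,H)$. Therefore

$$
\Pi_T(a,\xi)\le(1+\xi T)\exp\int_a^\xi g.
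$$

For $a=\xi$ this is $1+aT$. For $T\ge1$ we have $\int_0^1g=1+\log T$, which yields the upper bound in part 3. Lemmas A.3 and B.2 give $\limsup\Pi_T(a,a)/T\le\kappa(a)$.

*Lower bound in part 2.* We use Lemma B.4 with fixed $\alpha$, $\varepsilon$ and $\beta_1\ge\beta_2>1$. Let $r,z,j,k,y$ refer to the suburb, so that $\rho=\beta_2(1-(1-\alpha)p_2)$ and $H=bp_2X$. The function $X$ is increasing, bounded and independent of $p_2$.

Fix $p_0>0$ with $\rho_0:=\beta_2(1-p_0)>1$. At $p_2=p_0$, Lemma A.1 gives $k(T)<0$ for all large $T$. As $p_2\to0$ with $T$ fixed, $k(T)\to\beta_2-1>0$. Choose $p_2\in(0,p_0)$ with $k(T)=0$. Then $z(T)=1-1/\rho$ and $\rho r(T)\le\log\rho$, so

$$
j(T)\ge\frac{\rho-1-\log\rho}{\rho}. \tag{11}
$$

On $[0,T]$ we have $k\ge0$, so (5) gives

$$
j\ge H/\rho,\qquad r(t)\ge\frac{bp_2}{\rho}\int_0^tX. \tag{12}
$$

By (5), (6) and (12), for $0<t\le T$,

$$
\frac{d}{dt}\frac yj\ge\frac zj-\rho\,\frac{\dot X}{X}\,\frac yj,
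\qquad\text{so}\qquad
\frac{y(T)}{j(T)}\ge\int_0^T\left(\frac{X(t)}{X(\infty)}\right)^{\rho}\frac{z(t)}{j(t)}\,dt. \tag{13}
$$

Since $j=z-r$ and $z\le\rho r+H$, we have $z/j\ge\rho/(\rho-1+H/r)$. By (12), $H/r\le\rho X(t)/\int_0^tX$. The integrand in (13) is thus at least $\rho/(\rho-1)-o(1)$ as $t\to\infty$, uniformly in $T\ge t$. Together with (11), this gives

$$
y_2\ge(\kappa(\rho_0)-o(1))T,\qquad\text{while}\qquad y_1\to m(\beta_1,\beta_1\varepsilon)\le2. \tag{14}
$$

Take $a_1=a$ and $\beta_2=a$, so that $a_2\le a$. Lemma B.4 yields

$$
\liminf_{T\to\infty}\frac{\Pi_T(a,a)}{T}\ge\frac{\kappa(a(1-p_0))}{m(\beta_1,\beta_1\varepsilon)}.
$$

Letting $p_0\to0$ and $b\to\infty$ gives the bound $\kappa(a)$.

*Lower bound in part 3.* Put $\bar a=\max\{a,1\}$. Since $\Pi_T\ge1$, we may assume $\xi>\bar a$. Fix $0<\eta<(\xi-\bar a)/2$ and take the area $\mathcal A(\nu,p,N)$ with

$$
b\left(\frac1{Np}+p\right)\le\eta,\qquad \nu=e^{-(\xi-\bar a-2\eta)T},
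$$

where $p$ and $N$ do not depend on $T$.

Let $v$ vaccinate all of city 2 and nobody else, so that $|v|=\nu$ and $I_2\equiv0$. By (1), the sum $Z=\sum_i n_ip_iI_i$ satisfies

$$
\dot Z\le\Big(\bar a-1+b\sum_i\omega_ip_i\Big)Z\le(\bar a-1+\eta)Z.
$$

Hence $J_T(v)\le(\varepsilon T/p)\,e^{(\bar a-1+\eta)T}$.

A priority allocation with $|w|\le1/T$ has $w_2\le1/T$. All $I_i$ are at most $\varepsilon e^{(\xi+b)T}$ on $[0,T]$. For $\varepsilon$ small, depending on $T$, we therefore have $S_2\ge1-2/T$ there. Using $I_1\ge\varepsilon e^{-t}$ in the equation for $I_2$, we obtain, for $T>2$,

$$
I_2(t)\ge\frac{bp\,\omega_1\varepsilon}{\xi}\left(e^{(\xi(1-2/T)-1)t}-e^{-t}\right).
$$

As $\omega_1\ge1/(N+2)$, there is $C>0$, independent of $T$ and $\varepsilon$, such that for large $T$,

$$
J_T(w)\ge C\nu\varepsilon e^{(\xi-1)T}=C\varepsilon e^{(\bar a-1+2\eta)T}>J_T(v).
$$

Thus $\Pi_T\ge1/(\nu T)$. Letting $T\to\infty$ and then $\eta\to0$ completes the proof. ∎

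### B.5 Proof of Theorem 3.3

Normalize as in Section 2.1, so that $\beta_2>1$ and the first day is a fixed interval $[0,d]$. For a time-variable strategy, (3) becomes

$$
\dot x_i=\varepsilon_i+1-e^{-\Lambda_i(t)}-\int_0^t\left(1-e^{\Lambda_i(\tau)-\Lambda_i(t)}\right)dV_i(\tau)-x_i. \tag{15}
$$

The integral is at most $V_i(T)(1-e^{-\Lambda_i(t)})$. So $x$ is a supersolution of (3) for the allocation $w=V(T)$, and the strategy's health cost is at least $J_T(w)$. It therefore suffices to beat all instantaneous priority allocations with at most $\sigma D_0$ doses.

Take the two-city area that led to (14). Vaccinate only the suburb, with $V_2(t)=\theta\min\{t/d,1\}$, and set $D_0=\nu\theta$. This strategy follows the delivery exactly and respects the capacity when $\theta$ is small.

Differentiating (15) at $\theta=0$ gives the same linear system as for an instantaneous dose, except that the suburb's source term $z(t)$ is replaced by

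$$
f(t)=\frac1d\int_0^{\min\{t,d\}}\frac{z(t)-z(\tau)}{1-z(\tau)}\,d\tau\ \ge\ (z(t)-z(d))_+.
$$

Since $f\ge0$, comparison again gives $\partial_\theta x\le0$. The proof of Lemma B.4 thus applies with $y_2=y(T)$, where now $\dot y=f+ky$ and $y(0)=0$.

Estimate (13) holds with $f/j$ in place of $z/j$. Gronwall's inequality gives $z(d)=O(p_2)$, while (12) gives $z(t)\ge r(t)\ge(bp_2/\rho)\int_0^tX$. Hence $f(t)/z(t)\ge1-o(1)$ as $t\to\infty$, uniformly in $T\ge t$, and (14) remains valid.

Choose a horizon of whole weeks so long that $y_2/y_1>\sigma$, and then choose $\nu$ and $\theta$ as in Lemma B.4. The suburb-only strategy has a strictly smaller health cost than every priority allocation with at most $\sigma D_0$ doses. These allocations form a compact set, so the gap is uniform. It persists when the vaccination cost is added with a sufficiently small $c_v>0$. ∎
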